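# Second-Order Multidimensional ICA with Short Stationary Domains: Minimax Performance

Claude

*Autonomous unpublished manuscript*

**Abstract**—The accuracy of second-order multidimensional independent component analysis (ICA) is usually predicted by a Cramér–Rao lower bound (CRLB), which is attained when a few stationary domains grow long. This paper studies the best achievable accuracy when each domain holds only $n$ samples and has its own unknown source covariances. The sources are Gaussian and the component dimensions $m_i$ are known. We first let the number of domains grow, with covariances drawn independently across domains and components from compactly supported, irreducible laws. The worst-case CRLB is then an explicit function of nonstationarity indices $g_i$. We show that the minimax mean square error (MSE) is at most the same function evaluated at $g_i^2(n-m_i-1)_+/(ng_i+m_i+1)$. Equality holds under an explicit admissibility condition, which is automatic for scalar sources. We then treat $T$ samples from $m$ sensors without asymptotics. For components of equal dimension $d$ and well-conditioned nonstationarity of strength $\gamma\le 1/64$, the minimax MSE, truncated at one, has order $\min\{1,\frac{m}{T\gamma}(1+\frac{d}{n\gamma})\}$. This holds for $n\ge3$, at least $C\log m$ domains, and $\log T\le n+d/\gamma$. In this range, the CRLB rate $m/(T\gamma)$, when small, is achievable precisely when $n\gamma$ is at least of the order of the component dimension.

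**Index Terms**—Blind source separation, Cramér–Rao bound, incidental parameters, joint block diagonalization, minimax estimation, multidimensional independent component analysis.

## I. INTRODUCTION

Multidimensional ICA [1] describes a record from $m$ sensors as a sum of $K\ge2$ independent components,

$$x(t)=As(t)=\sum_{i=1}^K A_is_i(t),\qquad 1\le t\le T, \tag{1}$$

where $A=[A_1,\dots,A_K]$ is invertible and $s_i(t)$ has dimension $m_i$. If the source covariances change from one domain of the record to another, the components can be recovered by joint block diagonalization (JBD) of the local covariance matrices. Extending the scalar theory of [2], Lahat, Cardoso and Messer [3] derived the CRLB of this problem. They showed that maximum likelihood JBD attains it when the number of domains is fixed and their lengths tend to infinity.

The length of a stationary domain, however, is set by the sources. A longer recording usually contains more domains of the same length. Each new domain brings $\sum_i m_i(m_i+1)/2$ unknowns, so the problem has incidental parameters in the sense of Neyman and Scott [4]. The CRLB does not reflect their cost. It is unchanged when a domain is cut into pieces, and even when all source covariances are revealed. It therefore leaves open how accurately components can be separated from short domains, and how this depends on their dimension.

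The closest earlier work with short domains is [5], which gives the large-sample behavior of one joint diagonalization method for scalar Gaussian sources. Sample complexity has been studied for scalar sources in several environments [6] and for high-dimensional non-Gaussian ICA [7]. For JBD, perturbation and identification bounds are given in [8], [9]. We know of no earlier lower bound for the model of [3] that exceeds the CRLB and is matched by an estimator.

In this paper we give two such bounds. Theorem 1 concerns fixed dimensions, many domains and independently fluctuating covariances. It states that the formula of [3] remains achievable once each nonstationarity index is multiplied by an explicit factor $\rho_i<1$. Under an admissibility condition, no estimator does better in the worst case. The optimal estimator mixes the JBD equations with plain decorrelation, with weights $\rho_i$ and $1-\rho_i$. Theorem 2 concerns deterministic, well-conditioned covariances and finite samples. For equal component dimensions, and under two logarithmic side conditions, it gives the minimax MSE up to dimension-free constants. It covers domains so short that every local sample covariance is singular.

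Several ingredients are classical. The pairwise form of the estimating equations and their semiparametric interpretation come from [10], [11]. The saddle-point argument through a law of least Fisher information is Huber's [12]. Products of independent sample covariances are a standard way to remove bias [13], and minimization over a locally finite net follows Le Cam and Birgé [14].

Section II sets up the model and Section III the estimators. Sections IV and V present the two theorems. Section VI evaluates the formulas numerically. The longer proofs are in the appendices.

Throughout, $\|\cdot\|$ is the Frobenius norm, $\|\cdot\|_{\rm op}$ is the spectral norm, and $[X,Y]=XY-YX$. Inequalities between symmetric matrices refer to the positive semidefinite order. An average over domains is written $\langle\cdot\rangle$, and $a_+=\max\{a,0\}$. The letters $c,C$ denote positive constants that may change from line to line.

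## II. MODEL AND FIGURE OF MERIT

### A. Piecewise Stationary Model

The record consists of $Q$ known domains of $n$ samples each, so that $T=Qn$. The pattern $(m_1,\dots,m_K)$ is known. Given their covariances, the $s(t)$ are independent, zero-mean and Gaussian. In domain $q$ their covariance is the unknown positive definite matrix

$$\Sigma^{(q)}=\operatorname{bdiag}\{\Sigma_1^{(q)},\dots,\Sigma_K^{(q)}\}.$$

We use the scale indeterminacy of the blocks $A_i$ to make the mean source covariance equal to $I$.

### B. Mean Square Error

Let $J_i$ be the coordinate projector onto block $i$. The $i$th component is $P_ix(t)$, where $P_i=AJ_iA^{-1}$. A tuple $P=(P_i)$ of this form is called a *decomposition*. It is *orthogonal* if all its members are symmetric. An estimator returns a decomposition $\hat P$. We put

$$\operatorname{dist}(P,P')^2=\min_\pi\sum_i\|P_{\pi(i)}-P_i'\|^2,\qquad \mathrm{MSE}=\frac1m\operatorname{dist}(A^{-1}\hat PA,J)^2, \tag{2}$$

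where $\pi$ runs over the permutations that preserve the dimensions. This is the relative error in the reconstructed components, measured after whitening. If the estimated de-mixing matrix is $(I+E)A^{-1}$, then $A^{-1}\hat P_iA=J_i+[J_i,E]+O(\|E\|^2)$. To leading order, therefore,

$$\mathrm{MSE}=\frac2m\sum_{i\ne j}\|E_{ij}\|^2. \tag{3}$$

### C. The Cramér–Rao Bound

By [3, Sec. IV and App. F], the Fisher information decouples over pairs of components. For $(\operatorname{vec}E_{ij},\operatorname{vec}E_{ji}^\top)$ it equals

$$T\begin{bmatrix}\langle\Sigma_j\otimes\Sigma_i^{-1}\rangle&I\\ I&\langle\Sigma_j^{-1}\otimes\Sigma_i\rangle\end{bmatrix}. \tag{4}$$

If the diagonal blocks are $(1+g_i)I$ and $(1+g_j)I$, the CRLB on (3) is $\mathcal M(g)/T$, where

$$\mathcal M(g)=\frac2m\sum_{i<j}m_im_j\,\frac{2+g_i+g_j}{g_i+g_j+g_ig_j}. \tag{5}$$

This function decreases in each $g_i$. It is infinite if two indices vanish.

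## III. CONTRAST FUNCTION AND ESTIMATING EQUATIONS

### A. An Unbiased Contrast

For an orthogonal decomposition $\Pi$, let $\Phi_\Pi(X)=\sum_i\Pi_iX\Pi_i$. This is an orthogonal projection in the space of matrices. Let $R_q'$ and $R_q''$ be the sample covariances of two disjoint groups of whitened samples in domain $q$. We define

$$\hat F(\Pi)=\big\langle\operatorname{tr}\{(R'-\Phi_\Pi R')(R''-\Phi_\Pi R'')\}\big\rangle. \tag{6}$$

With exact whitening and in source coordinates, its mean given the covariances is

$$F(\Pi)=\langle\|\Sigma-\Phi_\Pi\Sigma\|^2\rangle=\frac12\sum_i\langle\|[\Sigma,\Pi_i]\|^2\rangle, \tag{7}$$

however small the groups are.

### B. Weighted Estimating Equations

Put $e_i=m_i+1$ and, for $g>0$,

$$\rho_i(g)=\frac{g\,(n-e_i)_+}{ng+e_i}. \tag{8}$$

The estimator of Theorem 1 has three steps.

1. *Pilot.* Whiten the first $Q_0=\lceil Q^{3/4}\rceil$ domains by their pooled sample covariance. Minimize (6) on these domains, with groups of $\lfloor n/2\rfloor$ samples. Orthonormal bases of the resulting subspaces, composed with the whitening, give a de-mixing matrix $B^0$.

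2. *Weights.* In each remaining domain, let $Y_i$ be the $m_i\times n$ matrix of outputs of block $i$ of $B^0$. If $n>e_i$, set
$$\hat H_i=(n-e_i)\langle(Y_iY_i^\top)^{-1}\rangle,\qquad \hat\rho_i=\rho_i\big(\lambda_{\min}(\hat H_i)-1\big).$$
Otherwise set $\hat\rho_i=0$ and omit the terms that it multiplies below.

3. *Correction.* With $\hat\Lambda_i=(1-\hat\rho_i)I+\hat\rho_i\hat H_i$ and $\hat E_{ii}=0$, solve, for all $i\ne j$,
$$\hat\Lambda_i\hat E_{ij}+\hat E_{ji}^\top=\frac{1-\hat\rho_i}{n}\langle Y_iY_j^\top\rangle+\hat\rho_i\big\langle(Y_iY_i^\top)^{-1}Y_iY_j^\top\big\rangle. \tag{9}$$
Return the decomposition whose de-mixing matrix is $(I-\hat E)B^0$.

If a step is undefined, any decomposition is returned. The last average in (9) is the JBD estimating function of [3, Eq. (21)].

## IV. ERROR ANALYSIS FOR MANY DOMAINS

### A. The Minimax Error

In this section $n$ and the pattern are fixed and $Q\to\infty$. The matrices $\Sigma_i^{(q)}$ are drawn independently over $q$ and $i$ from unknown laws $G_i$, normalized by $\mathbb E\Sigma_i=I$. We put $H_i=\mathbb E\Sigma_i^{-1}$ and call $\lambda_{\min}(H_i)-1$ the *nonstationarity index* of $G_i$.

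Given $g_1,\dots,g_K>0$, let $\mathcal G(g)$ be the set of all $G=(G_i)$ such that each $G_i$

- has compact support within the positive definite matrices,
- is irreducible, meaning that its support has no common nontrivial invariant subspace, and
- has index at least $g_i$.

By (4), the largest limiting CRLB over this class is $\mathcal M(g)/T$. We measure an estimator by its asymptotic risk

$$\mathcal R(G)=\lim_{M\to\infty}\limsup_{Q\to\infty}\sup_A\mathbb E\min\{T\cdot\mathrm{MSE},M\}.$$

**Theorem 1.** *Let $n\ge2$ and*

$$\tilde g_i=\rho_i(g_i)\,g_i=\frac{g_i^2\,(n-m_i-1)_+}{ng_i+m_i+1}. \tag{10}$$

*(a) The estimator of Section III-B, which uses neither $G$ nor $g$, satisfies $\mathcal R(G)\le\mathcal M(\tilde g)$ for every $G\in\mathcal G(g)$.*

*(b) Suppose that every $p_i=n\rho_i(g_i)$ is admissible, that is, an integer or larger than $m_i-1$. Then every estimator, even one that is told $G$, satisfies $\sup_{G\in\mathcal G(g)}\mathcal R(G)\ge\mathcal M(\tilde g)$.*

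Admissibility holds if $m_i=1$, if $n\le m_i+1$, or if $g_in(n-2m_i)>m_i^2-1$. For inadmissible values we claim only (a).

As $n\to\infty$, $\tilde g_i\to g_i$ and the result of [3] is recovered. If two components have dimension at least $n-1$, the minimax risk is infinite although the CRLB is bounded over the class.

### B. Error Covariance

We prove (a), and may assume that $\mathcal M(\tilde g)<\infty$. Since (10) is nondecreasing in $g_i$, we may also take $g_i$ to be the exact index of $G_i$. Write $\rho_i=\rho_i(g_i)$. Let $S_i$ be the $m_i\times n$ matrix of sources in one domain, and put

$$\varphi_i=(1-\rho_i)S_i+n\rho_i(S_iS_i^\top)^{-1}S_i,\qquad \Lambda_i=(1-\rho_i)I+\rho_iH_i. \tag{11}$$

Appendix B shows that (3) holds up to $o_P(1/T)$, and that the error of the estimator satisfies

$$\Lambda_iE_{ij}+E_{ji}^\top=-\frac1n\langle\varphi_iS_j^\top\rangle+o_P(T^{-1/2}),\qquad i\ne j. \tag{12}$$

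We have $\mathbb ES_iS_i^\top=\mathbb E\varphi_iS_i^\top=nI$. By Property A.2,

$$\frac1n\mathbb E\varphi_i\varphi_i^\top=(1-\rho_i^2)I+\frac{n\rho_i^2}{n-e_i}H_i, \tag{13}$$

where the last term is absent if $\rho_i=0$.

Choose coordinates in which every $H_i$ is diagonal. To a coordinate $a$ of block $i$, with eigenvalue $1+x\ge1+g_i$, associate

$$\lambda_a=1+\rho_ix,\qquad v_a=1+\rho_i^2\,\frac{nx+e_i}{n-e_i}. \tag{14}$$

These are the diagonal entries of $\Lambda_i$ and of (13). Different blocks are independent, and the law of each is invariant under signed permutations of its columns. By (12) and the central limit theorem, $\sqrt T\,((E_{ij})_{ab},(E_{ji})_{ba})$ is therefore asymptotically normal, with mean zero and covariance $\Lambda^{-1}V\Lambda^{-1}$, where

$$\Lambda=\begin{bmatrix}\lambda_a&1\\1&\lambda_b\end{bmatrix},\qquad V=\begin{bmatrix}v_a&1\\1&v_b\end{bmatrix}.$$

Both matrices are positive definite, because at most one weight vanishes.

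If $\rho_i>0$, then $n\rho_i<n-e_i$, so $2\lambda_a-v_a$ increases with $x$. At $x=g_i$ we have $\lambda_a=v_a=1+\tilde g_i$. Hence $2\lambda_a-v_a\ge1+\tilde g_i$, and this also holds if $\rho_i=0$. Since $(\Lambda-V)V^{-1}(\Lambda-V)\ge0$,

$$\Lambda V^{-1}\Lambda\ \ge\ 2\Lambda-V\ \ge\ \begin{bmatrix}1+\tilde g_i&1\\1&1+\tilde g_j\end{bmatrix}.$$

Inverting, taking traces and summing as in (3) proves (a). ∎

### C. Least Favorable Nonstationarity

The lower bound rests on the following fact. When $\Sigma_i$ has a suitable matrix beta law, the marginal density of $S_i$ is proportional to

$$\det(S_iS_i^\top)^{-n\rho_i/2}\exp\{-(1-\rho_i)\|S_i\|^2/2\}. \tag{15}$$

The score of (15) is exactly $\varphi_i$. For this law, (9) is thus a scoring step for the true marginal likelihood.

For an orthogonally invariant $G_i$, let $f_i$ be the marginal density of $S_i$, let $\psi_i=-\nabla\log f_i$, and define $h_i$ by $\mathbb E\psi_i\psi_i^\top=nh_iI$. Appendix C proves the following lemma.

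**Lemma 1.** *If every $p_i$ is admissible, then for each $\beta>0$ there is an orthogonally invariant $G\in\mathcal G(g)$ with $h_i\le1+\tilde g_i+\beta$ for all $i$.*

To prove (b), fix this $G$ and let $A^{-1}=B=I+E$, where $E$ has zero diagonal blocks. The domains are i.i.d. with density $|\det B|^n\prod_if_i(B_iX)$, where $B_i$ is the $i$th row block of $B$. Compactness of the supports makes $f_i$ smooth and positive, with $\|\psi_i(S)\|\le C\|S\|$. The Fisher information is then continuous in $E$, so the model is differentiable in quadratic mean [15, Lemma 7.6].

At $E=0$ the score for $E_{ij}$ is $-\psi_iS_j^\top$. By independence and integration by parts, the information per domain is block diagonal. Each pair $((E_{ij})_{ab},(E_{ji})_{ba})$ has the block

$$n\begin{bmatrix}h_i&1\\1&h_j\end{bmatrix}.$$

Here $h_i>1$. Indeed, $h_i=1$ would make $S_i$ standard Gaussian, and its fourth moments would then force $\Sigma_i=I$.

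Relabel $\hat P$ so that it is closest to $J$. For $E=O(Q^{-1/2})$ and large $Q$, this is the best labeling whenever $T\cdot\mathrm{MSE}<M$. Conjugation by $A$ changes the loss by a factor $1+o(1)$. The local asymptotic minimax theorem [15, Thm. 8.11] bounds any bowl-shaped risk from below by its value under the Gaussian law with the Cramér–Rao covariance. Applied to the truncated loss, it gives

$$\mathcal R(G)\ge\mathcal M(h_1-1,\dots,h_K-1)\ge\mathcal M(\tilde g_1+\beta,\dots,\tilde g_K+\beta).$$

Letting $\beta\to0$ proves (b). ∎

## V. ERROR ANALYSIS FOR FINITE SAMPLES

We now return to deterministic covariances, as in [3], and allow all dimensions to be large. For $0<\gamma\le1\le\kappa$, let $\mathcal C(\gamma,\kappa)$ consist of all invertible $A$ and all source covariances with $\langle\Sigma\rangle=I$, $\Sigma^{(q)}\le\kappa I$, and

$$\gamma\operatorname{dist}(\Pi,J)^2\le F(\Pi)\le\kappa\gamma\operatorname{dist}(\Pi,J)^2 \tag{16}$$

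for every orthogonal decomposition $\Pi$. Thus $\gamma$ measures the strength of the nonstationarity and $\kappa$ is a condition number. In this section and in Appendices D and E, constants depend on $\kappa$ only.

**Theorem 2.** *Let $n\ge3$, $d=\max_im_i$, and*

$$\delta^2=\frac{m}{T\gamma}\Big(1+\frac{d}{n\gamma}\Big). \tag{17}$$

*(a) For every pattern there is an estimator, depending on $\gamma$ and $\kappa$, such that*

$$\sup_{\mathcal C(\gamma,\kappa)}\mathbb E\min\{1,\mathrm{MSE}\}\le C\Big(\delta^2+\frac{m\log T}{Tn\gamma}\Big).$$

*The same bound holds for non-Gaussian sources with these covariances, provided that the $s(t)$ are independent and zero-mean, and each is a $\sqrt\kappa$-Lipschitz function of a standard Gaussian vector.*

*(b) If all $m_i=d$, $\gamma\le1/64$, $\kappa\ge32$ and $Q\ge C\log m$, then every estimator satisfies*

$$\sup_{\mathcal C(\gamma,\kappa)}\mathbb E\min\{1,\mathrm{MSE}\}\ge c\min\{1,\delta^2\}.$$

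The proofs are in Appendices D and E. The two bounds match when $\log T\le n+d/\gamma$.

To compare with the CRLB, note that the quadratic form of (4) is at least $(T/2\kappa^2)\,b^2$, where $b^2=\langle\|E\Sigma+\Sigma E^\top\|^2\rangle$ and $E$ has zero diagonal blocks. Split $E=\Omega+Z$ into antisymmetric and symmetric parts. Averaging inside the norm gives $b\ge2\|Z\|$. Applying (16) to small rotations gives $b\ge\sqrt{2\gamma}\|\Omega\|-2\kappa\|Z\|$. Hence $b^2\ge c\gamma\|E\|^2$, and the CRLB is at most $Cm/(T\gamma)$ throughout the class.

Under the assumptions of (b), and once $\delta\le1$, the CRLB therefore understates the worst-case error by a factor of order at least $1+d/(n\gamma)$, however long the record is. Conversely, the rate $m/(T\gamma)$ is achieved as soon as $n\ge d/\gamma+\log T$. The domains may thus be much shorter than the number of sensors. For fixed $n$ and $\gamma$, in the range where the bounds match, the record length needed for separation is of order $md$.

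## VI. NUMERICAL ILLUSTRATION

The numbers in this section are evaluations of the formulas of Section IV, not simulations. Table I shows the ratio of the minimax error to the CRLB for equal components. All its entries are admissible.

**TABLE I.** $\mathcal M(\tilde g)/\mathcal M(g)$ for components of dimension $d$ and index $g=0.1$.

| | $n=50$ | $n=100$ | $n=500$ |
|---|---|---|---|
| $d=1$ | 1.44 | 1.21 | 1.04 |
| $d=4$ | 2.17 | 1.55 | 1.11 |
| $d=8$ | 3.31 | 2.04 | 1.19 |

When $n>\max_ie_i$, the expansion (12) also holds with all weights set to one. This gives the one-step solution of the JBD equations of [3]. For equal components with $H_i=(1+g)I$, (14) shows that the antisymmetric part of its error has normalized variance $1/\tilde g$, as for the minimax estimator. Only the symmetric part gains from weighting.

For unequal components the gain can be large. Take $n=20$, pattern $(1,18)$, $H_1=1.5$ and $H_2=1.1I$. The trace of $\Lambda^{-1}V\Lambda^{-1}$ is $165.6$ with unit weights and $6.3$ with the weights (8).

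## VII. CONCLUSION

The worst-case cost of not knowing the source covariances is governed by the component dimension divided by the product of domain length and nonstationarity. For independently fluctuating covariances and admissible parameters, we obtained this cost exactly, together with an estimator that attains it. For equal, well-conditioned components, we obtained its order at finite sample sizes.

The exact constant for inadmissible $p_i$ remains open, as does the sharp finite-sample rate for very unequal dimensions. Both estimators involve a global search, and we do not claim that the rate (17) can be reached in polynomial time.

## APPENDIX A
## SOME STANDARD PROPERTIES

*Property A.1:* Call an orthogonal matrix $U$ a frame of $\Pi$ if $\Pi_i=UJ_iU^\top$ for all $i$. Any frames $U,U'$ of $\Pi,\Pi'$ satisfy $\operatorname{dist}(\Pi,\Pi')\le2\|U-U'\|$. Given $U$, after relabeling $\Pi'$ one can choose $U'$ with $\|U-U'\|\le\operatorname{dist}(\Pi,\Pi')$. With $d=\max_im_i$, the Hilbert–Schmidt norm satisfies
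$$\|\Phi_\Pi-\Phi_{\Pi'}\|_{\rm HS}^2\le2d\operatorname{dist}(\Pi,\Pi')^2.$$

*Proof:* The first claim is the triangle inequality. The second follows from $2(1-\cos\theta)\le2\sin^2\theta$ for principal angles. For the third, put $t_{ij}=\operatorname{tr}\Pi_i\Pi_j'$ under the best labeling. The squared norm is $2\sum m_i^2-2\sum t_{ij}^2\le4d\sum(m_i-t_{ii})$. □

*Property A.2:* Let $\mathcal W_d(\nu)$ be the $d\times d$ Wishart law with $\nu$ degrees of freedom and identity scale. If $\nu>d+1$, the inverse of such a matrix has mean $I/(\nu-d-1)$ and diagonal entries distributed as $1/\chi^2_{\nu-d+1}$. Let $p>0$ be an integer or larger than $d-1$, and let $W_1\sim\mathcal W_d(\nu)$ and $W_2\sim\mathcal W_d(p)$ be independent. Then $W=W_1+W_2\sim\mathcal W_d(\nu+p)$ is independent of $U=W^{-1/2}W_1W^{-1/2}$, and the law of $U$ is orthogonally invariant [16].

*Property A.3:* Let $L_\Sigma$ be the likelihood ratio of $n$ samples from $\mathcal N(0,\Sigma)$ with respect to $\mathcal N(0,I)$. For $0<\Sigma,\Sigma'<2I$, a Gaussian integral gives
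$$\mathbb E_0L_\Sigma L_{\Sigma'}=\det\{I-(\Sigma-I)(\Sigma'-I)\}^{-n/2}.$$

*Property A.4:* Let $z$ be a zero-mean, $L$-Lipschitz function of a standard Gaussian vector, and let $u>0$. With probability at least $1-e^{-u}$, $z$ lies within $L\sqrt{2u}$ of any given set of probability at least $1/2$. For a fixed matrix $M$, with probability at least $1-2e^{-u}$ [17],
$$|z^\top Mz-\mathbb Ez^\top Mz|\le CL^2\big(\sqrt u\,\|M\|+u\|M\|_{\rm op}\big).$$

## APPENDIX B
## FIRST-ORDER EXPANSION OF THE ESTIMATING EQUATIONS

After whitening, $A$ acts only through an orthogonal matrix, which does not affect the errors. We work in source coordinates, so all estimates are uniform in $A$.

*The pilot.* Consider the form $\mathcal L(X)=\mathbb E\|[\Sigma,X]\|^2$ on symmetric matrices. If $\mathcal L(X)=0$, irreducibility makes each $X_{ii}$ scalar. Also $\Sigma_iX_{ij}=X_{ij}\Sigma_j$ almost surely. Averaging over $\Sigma_j$ gives $\Sigma_iX_{ij}=X_{ij}$. Hence $H_iX_{ij}=X_{ij}$, and $X_{ij}=0$. The kernel of $\mathcal L$ is therefore the span of the $J_i$.

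It follows that $\sum_i\mathcal L(\Pi_i)$ vanishes only at relabelings of $J$. Near $J$, the traces $\operatorname{tr}\{(\Pi_i-J_i)J_k\}$ are $O(\operatorname{dist}(\Pi,J)^2)$. Thus $\sum_i\mathcal L(\Pi_i)\ge c\operatorname{dist}(\Pi,J)^2$ near $J$, and by compactness everywhere.

The contrast (6) equals $\frac12\sum_i\hat{\mathcal L}(\Pi_i)$ for a quadratic form with $\hat{\mathcal L}-\mathcal L=O_P(Q_0^{-1/2})$. Comparing its minimizer with $J$ gives $c\operatorname{dist}^2\le O_P(Q_0^{-1/2})\operatorname{dist}$. Steps 2 and 3 commute with relabelings and with rotations inside blocks. By Property A.1, we may therefore write

$$B^0A=I+E^0,\qquad E^0=O_P(Q^{-3/8}).$$

*The correction.* Condition on the pilot and put $\Gamma=(I+E^0)\Sigma(I+E^0)^\top$. Gaussian regression gives

$$\tfrac1n\mathbb EY_iY_j^\top=E^0_{ij}+E_{ji}^{0\top}+O(\|E^0\|^2),$$

$$\mathbb E(Y_iY_i^\top)^{-1}Y_iY_j^\top=\mathbb E\,\Gamma_{ii}^{-1}\Gamma_{ij}=H_iE^0_{ij}+E_{ji}^{0\top}+O(\|E^0\|^2),$$

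where the second identity is used only for $n>e_i$. Given $\Gamma$, the second moment of the regression coefficient is

$$\|\Gamma_{ii}^{-1}\Gamma_{ij}\|^2+\frac{\operatorname{tr}\Gamma_{ii}^{-1}\,\operatorname{tr}(\Gamma_{jj}-\Gamma_{ji}\Gamma_{ii}^{-1}\Gamma_{ij})}{n-e_i}.$$

As $E^0\to0$, both summands in (9) thus converge almost surely, and their second moments converge. They therefore converge in $L^2$. Consequently, their centered averages differ from those at $E^0=0$ by $o_P(Q^{-1/2})$.

For $n>e_i$, the conditional mean of $\hat H_i$ is $H_i+O(\|E^0\|)$. Its summands have bounded moments of order $4/3$, by Property A.2 and $n-m_i+1\ge3$. The von Bahr–Esseen inequality [18] gives $\hat H_i-H_i=O_P(Q^{-1/4})$. Hence $\hat\rho_i\to\rho_i$ in probability, and $(\hat H_i-H_i)E^0_{ij}=o_P(Q^{-1/2})$.

Substitution in (9) gives (12) for $E^0-\hat E$. The final error is $E=E^0-\hat E+O_P(Q^{-3/4})$, and $\|E\|^2=O_P(Q^{-3/4})$. Both remainders are $o_P(Q^{-1/2})$. This proves (12) and justifies (3). ∎

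## APPENDIX C
## PROOF OF LEMMA 1

We drop the index $i$ and write $d=m_i$. For an invariant law with $\mathbb E\Sigma=aI$ and $\mathbb E\Sigma^{-1}=bI$, normalization gives index $ab-1$ and multiplies $h$ by $a$. For $d\ge2$, an invariant law is irreducible as soon as its support contains a nonscalar matrix. This will hold in both constructions.

*Case $n>e$.* Put $p=n\rho$ and $\nu=n-p$. Then

$$\nu=\frac{ne(1+g)}{ng+e},\qquad \nu-e=\frac{e(n-e)}{ng+e}>0.$$

Take $U$ from Property A.2 and let $\Sigma=(n/\nu)U$. The matrix $SS^\top$ is distributed as $(n/\nu)U^{1/2}WU^{1/2}$. Now $U^{1/2}WU^{1/2}$ has an orthogonally invariant law, and it has the same eigenvalues as $W^{1/2}UW^{1/2}=W_1$. Hence $(\nu/n)SS^\top\sim\mathcal W_d(\nu)$. Taking the means of $SS^\top$ and of its inverse gives

$$a=1,\qquad b=\frac{(n-e)\nu}{n(\nu-e)}=1+g.$$

The density of $S$ depends only on $SS^\top$. It is therefore proportional to the density of $SS^\top$ divided by $\det(SS^\top)^{(n-e)/2}$, which is (15). This density is smooth off a set of codimension $n-d+1\ge3$ and has an integrable gradient, so it is weakly differentiable. Its score is $\varphi$, and (14) gives $h=1+\tilde g$.

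To obtain compact support, use $\Sigma+\eta I$ with probability $1-\beta\eta/2$, and $\eta I$ otherwise. Fisher information is convex and does not increase when independent noise is added. The new law therefore has $h\le1+\tilde g+\beta/2$. As $\eta\to0$, we have $a\to1$ and $b\to1+g+\beta/2$. For small $\eta$, the normalized law is as required.

*Case $n\le e$.* Here $\tilde g=0$. Let $u$ be uniform on the unit sphere. For large $N$, put $w=4gd/N$ and $t_k=2^{-k}$, $1\le k\le N$. Take $\Sigma=I-(1-t_k)uu^\top$ with probability $wt_k$, and $\Sigma=I$ otherwise. Then

$$1-w\le a\le1,\qquad b=1+\frac wd\sum_k(1-t_k)\ge1+2g.$$

Let $L_k$ be the likelihood ratio of the $k$th alternative, averaged over $u$. Put $z=(1-t_k)(1-t_l)$, and let $\xi=(u^\top u')^2$ for an independent copy $u'$. Property A.3 gives $\mathbb E_0L_kL_l=\mathbb E(1-z\xi)^{-n/2}$. The Hermite component of degree $2j$ of $L_k$ is proportional to $(1-t_k)^j$. Applying $2z\,\partial_z$ therefore yields

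$$\mathbb E_0\nabla L_k\cdot\nabla L_l=\mathbb E\frac{nz\xi}{(1-z\xi)^{n/2+1}}\le\frac{C}{(1-z)^2}\le\frac{C}{\max\{t_k,t_l\}^2}.$$

Here $C$ depends on $d$. We used $n/2+1\le(d+3)/2$, $1-z\xi\ge\max\{1-z,1-\xi\}$, and $\mathbb P(1-\xi\le y)\le Cy^{(d-1)/2}$.

The likelihood ratio $L$ of the whole mixture is at least $1-w$. Hence

$$\mathbb E\|\psi-S\|^2=\mathbb E_0\frac{\|\nabla L\|^2}{L}\le Cw^2\sum_{k,l\le N}2^{-|k-l|}\le Cw^2N\longrightarrow0.$$

Thus $h\to1$ as $N\to\infty$, while the index eventually exceeds $g$. ∎

## APPENDIX D
## PROOF OF THEOREM 2(a)

Put

$$r^2=\frac{m^2}{T\gamma}\Big(1+\frac{d}{n\gamma}+\frac{\log T}{n}\Big),\qquad \tau=C_1(n+d+\log T).$$

We must bound the risk by $Cr^2/m$. We may assume that $r^2/m$ is below a small constant, so that $T\ge Cm$.

*The estimator.* Take three disjoint groups of $\ell=\lfloor n/3\rfloor$ samples in each domain. Let $\hat W$ be the inverse square root of the pooled sample covariance of the third groups. Whiten the first two groups by $\hat W$ and use them to form (6). Let $Z_q$ be the $m\times\ell$ matrix of the whitened first group. Call $\Pi$ *feasible* if

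$$\|\Pi_iZ_q\|_{\rm op}^2\le\tau\qquad\text{for all }i,q. \tag{18}$$

Fix a maximal $r$-separated set $\mathcal N$ of orthogonal decompositions. Let $\hat\Pi$ minimize $\hat F$ over the feasible members of $\mathcal N$, and return $\hat W^{-1}\hat\Pi\hat W$. If this is undefined, return any decomposition. The constraint (18) prevents a candidate from fitting a few individual samples.

*Whitening.* Let $\hat\Sigma$ be the pooled sample covariance of the sources in the third groups, and put $M=\hat\Sigma^{-1/2}$. Then $\hat WA=OM$ with $O$ orthogonal. Property A.4 and a net of the unit sphere give

$$\mathbb E\|\hat\Sigma-I\|^2\le Cm^2/T,\qquad \mathbb P(\|\hat\Sigma-I\|_{\rm op}>1/2)\le2\cdot9^me^{-cT}\le C/T.$$

Condition on the third groups, assume $\|\hat\Sigma-I\|_{\rm op}\le1/2$, and put $\eta=\|M-I\|\le\|\hat\Sigma-I\|$. The whitened covariances $R_q=OM\Sigma^{(q)}MO^\top$ are within $C\eta$ of $O\Sigma^{(q)}O^\top$. Let $\Pi^*=OJO^\top$ and $F_R(\Pi)=\langle\|R-\Phi_\Pi R\|^2\rangle$. By (16),

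$$\sqrt\gamma\operatorname{dist}(\Pi,\Pi^*)-C\eta\le F_R(\Pi)^{1/2}\le\sqrt{\kappa\gamma}\operatorname{dist}(\Pi,\Pi^*)+C\eta. \tag{19}$$

Since $\sum_i\|[J_i,M]\|^2\le2\eta^2$, we also have

$$m\cdot\mathrm{MSE}\le C\{\operatorname{dist}(\hat\Pi,\Pi^*)^2+\eta^2\}. \tag{20}$$

For fixed $\Pi$, nets of the unit spheres of $\mathbb R^{m_i}$ and $\mathbb R^\ell$ show that $\|\Pi_iZ_q\|_{\rm op}^2\le C(\ell+d+u)$, except with probability $2e^{-u}$. There are $QK\le T^2$ pairs $(i,q)$. For large $C_1$, each fixed $\Pi$ is therefore feasible except with probability $1/T\le1/8$.

*One comparison.* Choose $\Pi^0\in\mathcal N$ within $r$ of $\Pi^*$. Fix $\Pi\in\mathcal N$ with

$$D=\operatorname{dist}(\Pi,\Pi^0)\ge D_0=C_2(r+\eta/\sqrt\gamma),$$

and put $\Psi=\Phi_{\Pi^0}-\Phi_\Pi$. Then

$$\hat F(\Pi)-\hat F(\Pi^0)=F_R(\Pi)-F_R(\Pi^0)+\langle\operatorname{tr}\{(\Psi R)(R'-R)\}\rangle+\langle\operatorname{tr}\{(\Psi R')(R''-R)\}\rangle. \tag{21}$$

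For large $C_2$, (19) gives

$$F_R(\Pi)-F_R(\Pi^0)\ge\gamma D^2/4,\qquad \langle\|\Psi R\|^2\rangle\le2F_R(\Pi)+2F_R(\Pi^0)\le C\gamma D^2.$$

Also $\|\Psi R_q\|_{\rm op}\le C$. By Property A.4, the first random term in (21) is at most $C(D\sqrt{\gamma u/T}+u/T)$ in absolute value, except with probability $2e^{-u}$.

For the second random term we need to bound $v=\langle\|\Psi R'\|^2\rangle$. Property A.4 gives $\operatorname{Var}\operatorname{tr}(XR_q')\le C\|X\|^2/n$ for every $X$. Summing over the images under $\Psi$ of an orthonormal basis, and using Property A.1, we obtain

$$\mathbb Ev\le C(\gamma+d/n)D^2.$$

Let $\mathcal K$ be the set of arrays $(Z_q)$ for which both $\Pi$ and $\Pi^0$ are feasible. For two arrays in $\mathcal K$, (18) gives

$$\|\Phi_\Pi(Z_qZ_q^\top-\tilde Z_q\tilde Z_q^\top)\|^2\le4\tau\|Z_q-\tilde Z_q\|^2,$$

and likewise for $\Pi^0$. Hence $\sqrt v$ is Lipschitz on $\mathcal K$ with constant $4\sqrt\tau/(\ell\sqrt Q)$. The set $\mathcal K\cap\{v\le4\mathbb Ev\}$ has probability at least $1/2$. By Property A.4, on $\mathcal K$ and outside an event of probability $e^{-u}$,

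$$\sqrt v\le CD\sqrt{\gamma+d/n}+C\sqrt{u\tau/(Tn)}.$$

On $\mathcal K$ we also have $\|\Psi R_q'\|_{\rm op}\le\tau/\ell$. Now condition on the first groups and apply Property A.4 to the second groups. Since $\tau\ge n$, on $\mathcal K$ and outside an event of probability $5e^{-u}$, the two random terms in (21) total at most

$$C\Big(D\sqrt{\frac{u(\gamma+d/n)}{T}}+\frac{u\tau}{Tn}\Big) \tag{22}$$

in absolute value.

Take $u=c_3m^2D^2/r^2$. By the definition of $r$, (22) is at most $C(\sqrt{c_3}+c_3)\gamma D^2$. This is below $\gamma D^2/4$ for a small $c_3$ that does not depend on $C_2$. Therefore

$$\mathbb P(\Pi^0\text{ feasible},\ \hat\Pi=\Pi)\le5\exp(-c_3m^2D^2/r^2).$$

*Union bound.* By Property A.1, the members of $\mathcal N$ within $(k+1)r$ of $\Pi^0$ have frames that are $r/2$-separated and lie in a ball of radius $(k+1)r$ in $\mathbb R^{m^2}$. There are at most $(4k+5)^{m^2}$ of them. For large $C_2$ and integers $j\ge D_0/r$,

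$$\mathbb P\big(\Pi^0\text{ feasible},\ \operatorname{dist}(\hat\Pi,\Pi^0)\ge jr\big)\le\sum_{k\ge j}5(4k+5)^{m^2}e^{-c_3m^2k^2}\le Ce^{-cj^2}.$$

Integrate this bound, use (20), and average over the third groups. The risk is at most

$$C\Big(\frac{r^2}{m}+\frac{m}{T\gamma}+\frac1T\Big)\le\frac{Cr^2}{m}.\qquad∎$$

## APPENDIX E
## PROOF OF THEOREM 2(b)

Put $\varepsilon=2\sqrt\gamma\le1/4$ and $k=\lfloor d/2\rfloor$. Independently for each domain and component, draw

$$U_i^{(q)}=V\operatorname{bdiag}\{I_k,-I_k,\xi\}V^\top.$$

Here $V$ is Haar distributed on the orthogonal group, and $\xi$ is a random sign that is present only for odd $d$. Let $U^{(q)}$ be the block-diagonal matrix with these blocks. The sources have covariance $I+\varepsilon U^{(q)}$ and are mixed by an orthogonal matrix $O$.

*The model lies in the class.* Put $\bar\Sigma=I+\varepsilon\langle U\rangle$. The normalized mixing matrix is $A=O\bar\Sigma^{1/2}$.

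On symmetric matrices, the map $X\mapsto UXU$ fixes every $J_i$. Its expectation vanishes on off-diagonal blocks. For $d\ge2$, its expectation on the traceless matrices of one block is a scalar, by rotation invariance. The trace of the map on that block is $((\operatorname{tr}U_i)^2+d)/2\le(d+1)/2$, so this scalar is at most $1/(d+2)\le1/4$.

Fix a small constant $\beta$. For $Q\ge C\log m$, the matrix Hoeffding inequality [19] shows that, with probability at least $15/16$, both $\langle U\rangle$ and $X\mapsto\langle UXU\rangle$ are within $\beta$ of their means in operator norm. On this event the normalized covariances are

$$\Sigma^{(q)}=I+\varepsilon(U^{(q)}+N^{(q)}),$$

where $N^{(q)}$ is block diagonal and $\|N^{(q)}\|_{\rm op}\le C\beta$. For symmetric $X$ orthogonal to every $J_i$,

$$\langle\|[\Sigma,X]\|^2\rangle^{1/2}\ge\varepsilon\big(\sqrt{3/2-2\beta}-C\beta\big)\|X\|\ge\varepsilon\|X\|.$$

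For an orthogonal decomposition $\Pi$, the matrix $w_{ij}=\operatorname{tr}(\Pi_iJ_j)/d$ is doubly stochastic. Birkhoff's theorem gives $\sum w_{ij}^2\le\max_\pi\sum_iw_{i\pi(i)}$. By (7),

$$F(\Pi)\ge\frac{\varepsilon^2}{2}\Big(m-d\sum_{i,j}w_{ij}^2\Big)\ge\gamma\operatorname{dist}(\Pi,J)^2.$$

Also $\|\Sigma^{(q)}-I\|_{\rm op}\le2\varepsilon$, so $F(\Pi)\le32\gamma\operatorname{dist}(\Pi,J)^2$. On this event the model belongs to $\mathcal C(\gamma,\kappa)$ for every $O$.

*Information in one block.* Let $\mu_a$ be the law of a $d\times n$ source block whose columns have covariance $I+aU_i$, with $U_i$ unobserved. For $a\le1/2$, its relative entropy satisfies

$$\mathrm{KL}(\mu_a\|\mu_0)\le C\min\{nda^2,\ n^2a^4\}. \tag{23}$$

The first bound follows from convexity. For the second, the law of $U_i$ is unchanged if $\operatorname{bdiag}\{I_k,-I_k\}$ is replaced by $\left[\begin{smallmatrix}0&\Theta\\\Theta^\top&0\end{smallmatrix}\right]$, where $\Theta$ is an independent $k\times k$ Haar orthogonal matrix. By convexity we may fix $V=I$. By Property A.3, the likelihood ratio of the first $2k$ rows then has second moment

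$$\mathbb E\det(I-a^2\Theta)^{-n}\le(1-a^4)^{-n(n+1)/2}. \tag{24}$$

Indeed, by Molien's formula, the coefficient of $a^{2j}$ on the left is the dimension of the space of orthogonally invariant polynomials of degree $j$ in $n$ vectors of $\mathbb R^k$. These invariants are generated by the $n(n+1)/2$ inner products [20].

If $d$ is odd, the last row is independent of the others. Its likelihood ratio has second moment $\mathbb E(1-a^2\xi)^{-n/2}$, which is also bounded by the right side of (24), by the case $k=1$. Relative entropy is at most the logarithm of the second moment, so (23) follows.

Let $\zeta=\nabla\log(d\mu_\varepsilon/d\mu_0)$ and $\mathcal I=\mathbb E_{\mu_\varepsilon}\|\zeta\|^2$. The Ornstein–Uhlenbeck flow carries $\mu_{2\varepsilon}$ to $\mu_\varepsilon$ in time $(\log2)/2$. Along this flow, the relative Fisher information is nonincreasing and equals the rate of decrease of relative entropy [21]. Hence (23) gives

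$$\mathcal I/d\le Cn\gamma\min\{1,n\gamma/d\}. \tag{25}$$

*Information about a rotation.* Perturb $O$ in the direction $O\Omega$, with $\Omega$ antisymmetric. The standard Gaussian law is invariant under all rotations, and each block law is invariant under rotations inside the block. Up to sign, the score of one domain is therefore

$$\sum_{i\ne j}\operatorname{tr}\{\zeta(S_i)^\top\Omega_{ij}S_j\}.$$

By sign symmetry, terms from different unordered pairs are uncorrelated. The entries of $S_j$ have identity covariance and $\mathbb E\zeta\zeta^\top=(\mathcal I/d)I$. Each term thus has variance $\mathcal I\|\Omega_{ij}\|^2/d$. The Fisher information of the whole record is at most $\iota\|\Omega\|^2$, where $\iota=2Q\mathcal I/d$.

*Reduction to testing.* There are $N=m(m-d)/2\ge m^2/4$ entries above the diagonal blocks. Fill them with independent random signs $\omega$, and complete them to an antisymmetric matrix $\Omega_\omega$ with zero diagonal blocks. Put

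$$O_\omega=\exp(t\Omega_\omega),\qquad P^\omega=O_\omega JO_\omega^\top,\qquad t^2=c_4\min\{1/m,1/\iota\}.$$

Changing one sign moves $O_\omega$ along a path of length at most $2\sqrt2\,t$. Integrating the square root of the Fisher information along this path bounds the Hellinger distance between the two laws, and hence their total variation distance, by $t\sqrt{2\iota}\le1/2$. By Assouad's argument, every decoder $\hat\omega$ has expected Hamming error at least $N/4$.

Call $\omega$ *regular* if $t\|\Omega_\omega\|_{\rm op}\le1/4$. Since $\mathbb E\|\Omega_\omega\|_{\rm op}\le C\sqrt m$, this has probability at least $15/16$ for small $c_4$. Let $\mathcal A$ be the event that $\omega$ is regular and the model lies in the class. Then

$$\mathbb E[\operatorname{Ham}(\hat\omega,\omega)\,1_{\mathcal A}]\ge N/8. \tag{26}$$

For regular $\omega$ we have $\|P_i^\omega-J_i\|\le\sqrt{2d}/4$. The identity is therefore a best labeling between any two regular decompositions. With $Z=t\Omega_\omega$ and $Z'=t\Omega_{\omega'}$,

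$$O_\omega^\top O_{\omega'}-I=\int_0^1e^{-sZ}(Z'-Z)e^{sZ'}\,ds.$$

For regular $\omega,\omega'$, this differs from $Z'-Z$ by at most $\|Z'-Z\|/4$. The squared distance between the decompositions is twice the squared norm of the off-diagonal blocks of $O_\omega^\top O_{\omega'}$. Hence

$$\operatorname{dist}(P^\omega,P^{\omega'})^2\ge\tfrac98\|Z'-Z\|^2=9t^2\operatorname{Ham}(\omega,\omega').$$

Given any estimator $\hat P$, let $\hat\omega$ be a regular sign array that minimizes $\operatorname{dist}(\hat P,P^{\hat\omega})$. The condition number of $A$ is bounded, so on $\mathcal A$ the triangle inequality gives

$$\mathrm{MSE}\ge ct^2\operatorname{Ham}(\hat\omega,\omega)/m.$$

The right side is at most one. By (26), the worst-case truncated risk is at least $cmt^2$. By (25), this is at least $c\min\{1,\delta^2\}$. ∎
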